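# Sharp Oracle Inequalities for Hyperparameter Selection in Fitted Q-Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to tune fitted Q-evaluation (FQE) from $n$ held-out transitions, given $K$ arbitrary candidate approximations of the Bellman operator. Miyaguchi (2022) gave a hyperparameter-free method whose error is at most three times the error bound of the best candidate, plus a term of order $n^{-1/4}$. Under the same assumptions, we obtain leading constant **one** and a remainder of order $\sqrt{\ln K/n}$, for finite and infinite horizons. The method has no hyperparameter and runs FQE $O(K\ln n)$ times. A second method competes with the best candidate in every $L^q$ norm simultaneously, with constant $1$ for $q=2$ and $2+o(1)$ for $q=\infty$. Lower bounds show that neither constant can be reduced. For discounted problems and bounded $K$, the remainder of the first method is also optimal in sample size, horizon, coverage and confidence level.

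## 1 Introduction

Offline policy evaluation (OPE) estimates the value of a policy from logged transitions. A standard tool is fitted Q-evaluation (Le et al., 2019), which repeatedly applies a learned approximation of the Bellman operator. That approximation depends on a model class, a regularizer and an optimizer, all of which must be chosen without running the policy.

Miyaguchi (2022) formalized this choice as *approximate hyperparameter selection* (AHS). Each configuration is an operator, and the goal is a Q-function whose OPE error is comparable to the error bound of the best operator. The regret minimization methods of that paper, RM and RM-FP, need no tuning. However, they lose a factor of three and converge at the rate $n^{-1/4}$.

We remove both losses. Let $C$ be the effective horizon, $W_2$ the $L^2$ norm of the density ratio, and $\varepsilon_2$ the $L^2$ error of the best candidate operator. A user who knew that candidate could guarantee error $CW_2\varepsilon_2$. Our main result, Proposition 4, implies that with probability at least $1-\delta$,

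$$
|J(\hat Q)-J(\pi)|\le CW_2\left(\varepsilon_2+32\,C\sqrt{\frac{\ln(16K^2/\delta)}{n}}\right).
$$

In regression, inequalities with constant one are well understood. The extra difficulty in FQE is that the regression target depends on the candidate. Mixing candidates changes the target again, possibly discontinuously. We handle this in two steps. Since the policy value is a scalar, the problem reduces to pairs of candidates with no loss in the constant. For each pair, bisection then finds a mixture that is suited to the targets it generates itself.

Section 2 fixes the setting and Section 3 gives the reduction. Section 4 presents the algorithms summarized in Table 1, and Section 5 gives the lower bounds. Sections 6 and 7 discuss earlier work and limitations. All proofs are in the appendix.

**Table 1.** Each error bound is the leading term plus $O(C^2W_2\times\text{rate})$. In the first row, $W_2$ is replaced by the larger quantity $\max_h\|w_h\|_2$. Times are for finite horizon $H$, and $1/q+1/q'=1$.

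| Method | Leading term | Rate | Time | Output |
|---|---|---|---|---|
| RM (Miyaguchi, 2022) | $3\,CW_2\varepsilon_2$ | $(\ln(HK/\delta)/n)^{1/4}$ | $HK^2n$ | candidate |
| MRS (Prop. 3) | $\sqrt2\,CW_2\varepsilon_2$ | $(\ln(K/\delta)/n)^{1/2}$ | $HK^2n$ | candidate |
| **BA (Prop. 4)** | $CW_2\varepsilon_2$ | $(\ln(K/\delta)/n)^{1/2}$ | $HKn\ln n$ | mixture |
| LA (Prop. 5) | $\inf_q(2+o(1))^{\lvert1-2/q\rvert}CW_{q'}\varepsilon_q$ | $((\ln^3n+\ln(K/\delta))/n)^{1/2}$ | no polynomial bound | mixture |
| Lower bounds (Props. 6, 7) | $CW_2\varepsilon_2$ and $2C\varepsilon_\infty$ | $(\ln(1/\delta)/n)^{1/2}$ | | any |

## 2 Preliminary

All functions are assumed measurable, and $n\ge2$.

### 2.1 Offline Policy Evaluation

Consider a Markov decision process with state-action space $\mathcal U$ and rewards in $[0,1]$. The initial distribution and the target policy $\pi$ are known. Either $H<\infty$ and $\gamma\in[0,1]$, or $H=\infty$ and $\gamma\in[0,1)$. Put

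$$
C=\sum_{h=1}^H\gamma^{h-1},\qquad J(\pi)=\mathbb E^\pi\Big[\sum_{h=1}^H\gamma^{h-1}r_h\Big].
$$

Let $P_h$ be the law of the $h$-th state-action pair under $\pi$. For a function $Q$ on $\mathcal U$, write $J(Q)=\mathbb E_{P_1}Q$ and $\Delta J(Q)=J(Q)-J(\pi)$.

The dataset $\mathcal D$ consists of $n$ independent tuples $(u,r,u')$. Here $u$ follows an unknown distribution $\mu$, the reward and next state follow the environment, and the next action is drawn from $\pi$. The Bellman operator is $(Bf)(u)=\mathbb E[r+\gamma f(u')\mid u]$. Throughout we make the exploration assumption of Miyaguchi (2022).

**Assumption 1.** The densities $w_h=dP_h/d\mu$ exist for every step $h$.

When $H=\infty$, we set $w=(1-\gamma)\sum_h\gamma^{h-1}w_h$.

### 2.2 Fitted Q-Evaluation

Let $\Omega$ be the set of all operators that map $[0,C]$-valued functions on $\mathcal U$ to such functions. Neither linearity nor continuity is required. Running FQE with $A\in\Omega$ applies $A$ to inputs $f^A_1,\dots,f^A_N$ and produces an output $Q^A$. The following notation covers both horizons.

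| | $N$ | weight $\alpha_t$ | input $f_t^A$ | ratio $\omega_t$ | output $Q^A$ |
|---|---|---|---|---|---|
| $H<\infty$ | $H$ | $\gamma^{t-1}/C$ | $A^{H-t}0$ | $w_t$ | $A^H0$ |
| $H=\infty$ | $\lceil\sqrt n\rceil$ | $1/N$ | $A^{t-1}0$ | $w$ | $\frac1N\sum_tf_t^A$ |

An *array* is a family $g=(g_t)_{t\le N}$ of functions on $\mathcal U$. Operators act on arrays entrywise. Inner products and norms of arrays refer to the probability measure $\alpha\otimes\mu$, and those of single functions refer to $\mu$. Define

$$
e^A=Af^A-Bf^A,\qquad W_q=\|\omega\|_q .
$$

Then $W_1=1$. Moreover, $W_2\le\max_h\|w_h\|_2$ for finite $H$, and $W_2=\|w\|_2$ for $H=\infty$.

For a subsample $\mathcal E$, the symbol $\hat{\mathbb E}_{\mathcal E}$ denotes averaging over $(u,r,u')\in\mathcal E$ and over $t\sim\alpha$.

### 2.3 Hyperparameter Selection

We are given a set $\mathcal X\subset\Omega$ of $K$ candidates, independent of $\mathcal D$. Let

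$$
\Delta X=X-B,\qquad \|\Delta X\|_q=\sup_{f:\mathcal U\to[0,C]}\|Xf-Bf\|_q,\qquad \varepsilon_q=\min_{X\in\mathcal X}\|\Delta X\|_q .
$$

Given a criterion $\mathcal C$ that bounds the error of each candidate, AHS asks for any $\hat Q:\mathcal U\to[0,C]$ such that

$$
|\Delta J(\hat Q)|\le\min_{X\in\mathcal X}\mathcal C(X)+o_P(1).
$$

The guarantee of Miyaguchi (2022) for RM is that, with probability $1-\delta$,

$$
|\Delta J(\hat Q)|\le3\varphi_{L^2}(\varepsilon_2)+O\Big(C^2\max_h\|w_h\|_2\Big(\frac{\ln(HK/\delta)}n\Big)^{1/4}\Big).\tag{1}
$$

Here $\varphi_{L^2}$ is a concave *link function*, recalled below. The guarantee for RM-FP, when $H=\infty$, has $\|w\|_2$ in place of the maximum and no $H$ in the logarithm.

## 3 Theoretical Results

### 3.1 An Error Bound for Mixtures

Let $M=\max\{C,\sup_{f,u}(Bf)(u)\}\le2C$, where $f$ ranges over $[0,C]$-valued functions. Define

$$
\varphi(y)=C\inf_{v\in L^2(\alpha\otimes\mu)}\big\{M\|\omega-v\|_1+y\|v\|_2\big\},\qquad y\ge0 .
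$$

As an infimum of nonnegative, nondecreasing affine functions, $\varphi$ is nondecreasing, concave and subadditive. Taking $v=\omega$ gives $\varphi(y)\le CW_2y$ when $W_2<\infty$. Truncating $\omega$ shows that $\varphi(y)\to0$ as $y\to0$, even when $W_2=\infty$. For $H=\infty$, averaging $v$ over $t$ shows that $\varphi$ does not depend on $N$.

The framework of Miyaguchi (2022) treats $B$ as a member of $\Omega$, in which case $M=C$. Its link function $\varphi_{L^2}$ is then the same infimum with $\max_t\|v_t\|_2$ in place of $\|v\|_2$. Hence $\varphi\le\varphi_{L^2}$. The master error bound of that paper extends to mixtures as follows.

**Proposition 1 (Error of a mixture).** Let $A_1,\dots,A_k\in\Omega$ and let $p$ be a probability vector. Put $Q=\sum_ip_iQ^{A_i}$ and $\bar e=\sum_ip_ie^{A_i}$. Then

$$
|\Delta J(Q)-C\langle\omega,\bar e\rangle|\le \frac{C^2}{\sqrt n},\qquad |\Delta J(Q)|\le\varphi\Big(\|\bar e\|_2+\frac C{\sqrt n}\Big).
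$$

*Proof.* See Section A.1.

### 3.2 Reduction to Two Candidates

Suppose that we can compute a function $Q_{XY}$ for each ordered pair $(X,Y)\in\mathcal X^2$. The following procedure combines these functions. It adapts the saddlepoint algorithm of Bienstock et al. (1991), as presented by Dallant et al. (2023).

**Algorithm 1 (Knockout).**

1. Start with the list of triples $(X,X,Q_{XX})$, $X\in\mathcal X$. The *value* of a triple $(X,Y,Q)$ is $J(Q)$.
2. While at least two triples remain:
   - Remove a triple $(X,Y,Q)$ of smallest value and another triple $(X',Y',Q')$ of largest value.
   - Insert $(X',Y,Q'')$, where $Q''$ is the one among $Q,\ Q_{X'Y},\ Q'$ with the median value of $J$.
3. Return the function $\hat Q$ in the last triple.

**Proposition 2 (Lossless reduction).** Knockout evaluates at most $2K-1$ pairs. For every $X\in\mathcal X$,

$$
|\Delta J(\hat Q)|\le\max_{Y\in\mathcal X}\max\big\{|\Delta J(Q_{XY})|,\ |\Delta J(Q_{YX})|\big\}.
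$$

*Proof.* See Section A.2.

It therefore suffices to make $Q_{XY}$ as accurate as the better of $X$ and $Y$. The result for a pair of poor candidates does not matter.

## 4 Algorithms

For $\delta\in(0,1)$, let

$$
\tau_n=32\,C\sqrt{\frac{\ln(16K^2/\delta)}n}.
$$

None of the algorithms takes $\delta$, $W_q$ or $\varepsilon_q$ as input.

### 4.1 Minimax Regret Selection (MRS)

We first record a guarantee for the case where a single configuration must be returned. Following the minimax loss of Antos et al. (2008), define

$$
\hat R(X,Y)=\hat{\mathbb E}_{\mathcal D}\Big[\big\{Xf^X(u)-r-\gamma f^X(u')\big\}^2-\big\{Yf^X(u)-r-\gamma f^X(u')\big\}^2\Big].
$$

MRS returns a minimizer $\hat X$ of $\max_{Y\in\mathcal X}\hat R(X,Y)$ over $X\in\mathcal X$. Unlike RM, it averages over time before choosing the opponent $Y$.

**Proposition 3 (Guarantee of MRS).** With probability at least $1-\delta$,

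$$
|\Delta J(Q^{\hat X})|\le\varphi(\sqrt2\,\varepsilon_2+\tau_n).
$$

*Proof.* See Section A.4.

The factor $\sqrt2$ appears because even the best candidate can have positive regret on its own iterates. The next method makes the regret against both members of a pair negligible.

### 4.2 Bisection Aggregation (BA)

Fix a pair $(X,Y)$. For $\lambda\in[0,1]$, let

$$
A_\lambda=(1-\lambda)X+\lambda Y\in\Omega,\qquad f^\lambda=f^{A_\lambda},\qquad d^\lambda=Yf^\lambda-Xf^\lambda .
$$

Take disjoint subsamples $\mathcal D_1,\mathcal D_2$ of size $m=\lfloor n/2\rfloor$, and put $\sigma=4C^2/m$. Define

$$
\hat G_i(\lambda)=\hat{\mathbb E}_{\mathcal D_i}\Big[d^\lambda(u)\big\{A_{1/4+\lambda/2}f^\lambda(u)-r-\gamma f^\lambda(u')\big\}\Big],\qquad
\hat D(\lambda)=\hat{\mathbb E}_{\mathcal D_1}\big[d^\lambda(u)^2\big].
$$

If the inputs $f^\lambda$ were frozen, $2\hat G_i$ would be the derivative of the Q-aggregation objective for two predictors (Lecué and Rigollet, 2014). Here the inputs move with $\lambda$, so $\hat G_i$ may be discontinuous and have no root. We look for a sign change instead, and average the Q-functions on its two sides.

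**Algorithm 2 (Bisection for a pair).**

1. Set $a=0$, $b=1$, $g_0=\hat G_1(0)$ and $g_1=\hat G_1(1)$. If $g_0\ge0$, return $Q^X$. Otherwise, if $g_1\le0$, return $Q^Y$.
2. For $j=1,2,\dots$:
   - Set $\lambda=(a+b)/2$. Call the round *final* if $\hat D(\lambda)\le2^j\sigma$.
   - Set $g_\lambda=\hat G_2(\lambda)$ if the round is final, and $g_\lambda=\hat G_1(\lambda)$ otherwise.
   - If $g_\lambda<0$, set $a=\lambda$. Otherwise set $b=\lambda$.
   - If the round is final, return $p_aQ^{A_a}+p_bQ^{A_b}$, where $p_a=g_b/(g_b-g_a)$ and $p_b=1-p_a$.

Since $\hat D\le C^2$, there are at most $\lceil\log_2n\rceil$ rounds. BA is Knockout with $Q_{XY}$ computed by Algorithm 2.

**Proposition 4 (Optimality of BA).** For finite or infinite horizon, the output of BA satisfies, with probability at least $1-\delta$,

$$
|\Delta J(\hat Q)|\le\varphi(\varepsilon_2+\tau_n)\le\min_{X\in\mathcal X}\varphi(\|\Delta X\|_2)+32\,C^2W_2\sqrt{\frac{\ln(16K^2/\delta)}n}.
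$$

*Proof.* See Section A.5.

Since $\varphi(\tau_n)\to0$ under Assumption 1 alone, BA solves AHS for one third of the criterion in (1). The remainder contains neither $\ln H$ nor $\ln n$. The factor $\ln n$ is avoided by the stopping rule: the search continues only while the candidates disagree enough to absorb the cost of a union bound over a finer grid.

### 4.3 Levelwise Aggregation (LA)

Measuring operator errors in $L^2$ multiplies them by $W_2$. Measuring them in $L^\infty$ gives the criterion $C\|\Delta X\|_\infty$, which has no coverage factor. Miyaguchi (2022, Section 4.1) set this choice aside because the supremum norm is hard to estimate. We show that one can compete in all $L^q$ norms without estimating any of them. The method uses a separate mixing weight for each level of disagreement between the two candidates.

Let $n\ge3$, $\rho=1+1/\ln n$ and $L=\lceil\ln n/\ln\rho\rceil$. For a pair $(X,Y)$ and $1\le l\le L$, put

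$$
d_l[f]=(Yf-Xf)\,\mathbf 1\big\{C\rho^{-l}<|Yf-Xf|\le C\rho^{1-l}\big\}.
$$

In this subsection $\lambda$ ranges over $\Lambda=\{0,1/n,\dots,1\}^L$, and

$$
A_\lambda f=Xf+\sum_l\lambda_ld_l[f].
$$

This function lies pointwise between $Xf$ and $Yf$, so $A_\lambda\in\Omega$. With $f^\lambda=f^{A_\lambda}$ and $d^\lambda_l=d_l[f^\lambda]$, define

$$
\hat F_l(\lambda)=\hat{\mathbb E}_{\mathcal D}\Big[d_l^\lambda(u)\big\{A_\lambda f^\lambda(u)-r-\gamma f^\lambda(u')\big\}\Big].
$$

For $z\in[0,1]^L$, let $p_z$ be the law on $\Lambda$ that rounds each coordinate independently to an adjacent grid point, preserving its mean. The map $F(z)=\mathbb E_{\lambda\sim p_z}\hat F(\lambda)$ is continuous. By Brouwer's theorem, the map sending $z$ to the projection of $z-F(z)$ onto $[0,1]^L$ has a fixed point. Every fixed point satisfies

$$
(z_l-y)F_l(z)\le0\qquad\text{for all }l\le L,\ y\in[0,1].\tag{2}
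$$

LA is Knockout with $Q_{XY}=\mathbb E_{\lambda\sim p_z}Q^{A_\lambda}$, for any $z$ satisfying (2).

**Proposition 5 (Simultaneous guarantee of LA).** There is a universal constant $c$ such that the following holds with probability at least $1-\delta$. For all conjugate exponents $q,q'\in[1,\infty]$ with $W_{q'}<\infty$,

$$
|\Delta J(\hat Q)|\le\Big(2+\frac1{\ln n}\Big)^{|1-2/q|}CW_{q'}\varepsilon_q+\varphi\Big(cC\sqrt{\frac{\ln^3n+\ln(K/\delta)}n}\Big)+\frac{4C^2}{\sqrt n}.
$$

*Proof.* See Section A.6.

For $q=2$ the constant is again one. The case $q=\infty$ shows that LA solves AHS for the criterion $2C\|\Delta X\|_\infty$ under Assumption 1 alone.

### 4.4 Comparison of Algorithms

**Distribution mismatch.** MRS and BA depend on the density ratios only through $\varphi$, so they need no more coverage than RM. For LA with $q=\infty$, mismatch affects only the vanishing remainder.

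**Misspecification.** Up to the remainder, BA retains the $L^2$ error bound of the best candidate. LA retains every $L^q$ bound within a factor $2+o(1)$, even when different candidates are best for different $q$.

**Time complexity.** Count $O(n)$ for applying an operator and evaluating the result. BA then takes $O(KNn\ln n)$ time, plus $O(K\ln K)$ comparisons.

- For finite $H$ this is $O(HKn\ln n)$. RM takes $O(HK^2n)$, and the kernel method of Miyaguchi (2022) takes $O(HKn^2)$.
- For $H=\infty$ it is $O(Kn^{3/2}\ln n)$. RM-FP takes $O(Kn^{5/4}+K^2n)$ for its lower accuracy.

We do not claim an efficient implementation of LA.

## 5 Lower Bounds

The instances in this section have $H=\infty$, finitely many states and one action. An estimator $\hat J$ may be any randomized function of the data, the state space, the initial distribution, $\gamma$ and $\mathcal X$.

**Proposition 6 (The constants are optimal).** Let $\gamma\in[0,1)$, and let $\beta=1/k$ for an integer $k\ge3$. For every $n$ and every estimator, there is an instance with

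$$
K=3,\qquad W_2^2\le1/\beta,\qquad W_2\varepsilon_2\le1/4,\qquad \varepsilon_\infty\le1/8,
$$

on which $|\hat J-J(\pi)|\ge(1-2\beta)C/4$ with probability at least $1/3$.

*Proof.* See Section A.7.

Consider any guarantee whose remainder tends to zero uniformly over instances with bounded $K$, $C$ and $W_2$, as in (1) and Propositions 3–5. Taking $\beta$ small shows that its leading term cannot be $aCW_2\varepsilon_2$ with $a<1$, or $aC\varepsilon_\infty$ with $a<2$.

**Proposition 7 (Lower bounds on the remainder).** Let $\gamma\in[1/2,1)$ and $W\ge3$, and fix any estimator.

(a) For every $n$ and $\delta\in(0,1/4)$, there is an instance with $K=2$, $B\in\mathcal X$ and $W_2\le W$ on which, with probability at least $\delta$,

$$
|\hat J-J(\pi)|\ge\frac18\min\Big\{C,\ C^2W\sqrt{\frac{\ln(1/(4\delta))}{3n}}\Big\}.
$$

(b) Let $K$ be even and $n\le C^2W^2\ln(1+K/18)/5$. There is an instance with $K$ candidates, $B\in\mathcal X$ and $W_2\le W$ on which $|\hat J-J(\pi)|\ge C/8$ with probability at least $1/3$.

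*Proof.* See Section A.8.

The error of BA never exceeds $C$. Hence part (a) matches Proposition 4 up to a constant factor when $K$ is bounded and $\delta\le1/8$. Part (b) shows that $\ln K$ cannot be replaced by $o(\ln K)$ in a bound of that form valid for all $n$.

## 6 Related Work

The operator formulation, the link function and the averaging of iterates for $H=\infty$ come from Miyaguchi (2022). To our knowledge, (1) was the best guarantee stated for arbitrary, misspecified candidate operators.

Validation by regressing Bellman backups goes back to Antos et al. (2008) and Farahmand and Szepesvári (2011). See also Zitovsky et al. (2023), and Lee et al. (2022) for nested function classes. Liu et al. (2025) obtain $n^{-1/2}$ rates for selecting among models or Q-functions when one candidate is exactly correct. Thus the rate alone is known in the well-specified case, and MRS is a refinement of that approach. The contribution of Propositions 4 and 5 is to attain the optimal constants under arbitrary misspecification, at that rate for BA and within logarithmic factors of it for LA.

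Other methods take only Q-functions as candidates. They include BVFT-PE (Zhang and Jiang, 2021), the duality-based estimator of Miyaguchi (2026), and pairwise Bellman validation (van der Laan et al., 2026). The last gives oracle inequalities under misspecification, relying on either a coercivity condition or an estimated occupancy ratio. These methods apply beyond FQE and use different benchmarks. Ours need access to the operators, but require only Assumption 1.

Amortila et al. (2023) study optimal approximation factors for linear value estimation. Amortila et al. (2024) show that $L^\infty$ misspecification need not be amplified by distribution shift, in regression and in reinforcement learning. Their regression bound has factor $17$ on the squared scale, or $10$ at a slower rate. The levels in LA build on their idea of filtering by disagreement. LA adds simultaneity over $q$ and the optimal constant for the policy value.

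Several other tools are borrowed. The offset in the score of BA is that of Q-aggregation (Lecué and Rigollet, 2014). Combining pairwise estimates of a scalar appears in functional estimation over unions of convex sets (Cai and Low, 2004; Juditsky and Nemirovski, 2020). Randomized rounding followed by a fixed-point argument is used in calibration (Kakade and Foster, 2008). The lower bounds use standard testing inequalities (Tsybakov, 2009, Chapter 2).

## 7 Conclusion

FQE can be tuned without hyperparameters and with no multiplicative loss relative to the $L^2$ error bound of the best candidate. This is achieved at the rate $n^{-1/2}$ with $O(K\ln n)$ runs of FQE. The norm used to measure operator errors need not be chosen among the $L^q$ norms either.

Three questions remain. We do not know the best constant when a single candidate must be returned, which lies between $1$ and $\sqrt2$. We do not know whether the guarantee of LA is attainable in polynomial time. Finally, our results do not cover the kernel criteria of Miyaguchi (2022). The methods have not been evaluated experimentally.

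## A Proofs

### A.1 Proof of Proposition 1

For any array $g$ with $|g|\le M$ and any $v\in L^2$,

$$
|\langle\omega,g\rangle|\le M\|\omega-v\|_1+\|v\|_2\|g\|_2 .
$$

Taking the infimum over $v$ gives

$$
C|\langle\omega,g\rangle|\le\varphi(\|g\|_2).\tag{3}
$$

Let $Pf(u)=\mathbb E[f(u')\mid u]$.

**Finite horizon.** For $h\ge1$,

$$
A^h0-B^h0=\Delta A\,(A^{h-1}0)+\gamma P(A^{h-1}0-B^{h-1}0).
$$

By induction, $Q^A-B^H0=\sum_{t\le H}(\gamma P)^{t-1}e_t^A$. Integrating against $P_1$ and mixing gives $\Delta J(Q)=C\langle\omega,\bar e\rangle$. Since $|\bar e|\le M$, both claims follow from (3).

**Infinite horizon.** Let $Q^\pi$ be the bounded fixed point of $B$. Then $Q-Q^\pi=\sum_{h\ge1}(\gamma P)^{h-1}(Q-BQ)$, so

$$
\Delta J(Q)=C\langle w,Q-BQ\rangle .
$$

Since $B$ is affine, telescoping gives

$$
Q^A-BQ^A=\frac1N\sum_te_t^A-\frac1NA^N0 .
$$

Hence $Q-BQ$ differs from $N^{-1}\sum_t\bar e_t$ by at most $C/\sqrt n$ pointwise. Since $\|w\|_1=1$, the first claim follows. By Jensen's inequality, $\|Q-BQ\|_2\le\|\bar e\|_2+C/\sqrt n$. Applying (3) with $g_t=Q-BQ$ gives the second claim. ∎

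### A.2 Proof of Proposition 2

Initialization uses $K$ pairs, and each of the $K-1$ iterations uses one more.

Fix $X_*\in\mathcal X$ and let $v=\min_YJ(Q_{X_*Y})$. We claim that at every stage at least one of the following holds:

1. All triples have value at least $v$.
2. Some triple with first label $X_*$ has value at least $v$.

Statement 2 holds initially. The inserted value lies between the two removed values, so statement 1 persists once it holds.

Suppose statement 2 holds, and consider a triple that witnesses it. If this triple is not removed, statement 2 persists. If it is removed as the smallest, statement 1 holds. If it is removed as the largest, then $X'=X_*$, and both $J(Q')$ and $J(Q_{X'Y})$ are at least $v$. The median is then at least $v$, so the inserted triple witnesses statement 2.

At termination we conclude that $J(\hat Q)\ge\min_YJ(Q_{X_*Y})$. The symmetric argument with second labels gives $J(\hat Q)\le\max_YJ(Q_{YX_*})$. Subtracting $J(\pi)$ completes the proof. ∎

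### A.3 A Concentration Lemma

**Lemma 1.** Let $f,g$ be fixed arrays with values in $[0,C]$, and let $d$ be a fixed array with $|d|\le C$. Let $Z$ be either

$$
\sum_t\alpha_td_t(u)\{g_t(u)-r-\gamma f_t(u')\}\qquad\text{or}\qquad\sum_t\alpha_td_t(u)^2 .
$$

Let $\bar Z$ be its average over $m$ independent transitions, and put $\sigma=4C^2/m$. For $x>0$, with probability at least $1-2e^{-x}$,

$$
|\bar Z-\mathbb EZ|\le\|d\|_2\sqrt{2\sigma x}+\sigma x\le\tfrac18\|d\|_2^2+5\sigma x .
$$

*Proof.* In both cases $|Z|\le2C(\sum_t\alpha_td_t(u)^2)^{1/2}\le2C^2$. Thus $\operatorname{Var}Z\le4C^2\|d\|_2^2$ and $|Z-\mathbb EZ|\le4C^2$. The first bound is Bernstein's inequality. The second is the AM–GM inequality. ∎

### A.4 Proof of Proposition 3

Put $x=\ln(16K^2/\delta)$, $\tau^2=4C^2x/n$ and $\varepsilon=\varepsilon_2$. For a pair $(X,Y)$, let $d=Yf^X-Xf^X$. The statistic $\hat R(X,Y)$ is $-2$ times an average of the first type in Lemma 1, with $g=(Xf^X+Yf^X)/2$. Its mean is

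$$
R(X,Y)=\|e^X\|_2^2-\|\Delta Yf^X\|_2^2=-2\langle e^X,d\rangle-\|d\|_2^2 .
$$

With probability at least $1-\delta$, all pairs satisfy $|\hat R-R|\le3\tau\|d\|_2+2\tau^2$.

Let $X_*$ attain $\varepsilon$. For every $Y$,

$$
\hat R(X_*,Y)\le(2\varepsilon+3\tau)\|d\|_2-\|d\|_2^2+2\tau^2\le(\varepsilon+\tfrac32\tau)^2+2\tau^2 .
$$

By the definition of $\hat X$, the same bound holds for $\hat R(\hat X,X_*)$.

Let $E=\|e^{\hat X}\|_2$. For the pair $(\hat X,X_*)$ we have $\|d\|_2\le E+\varepsilon$. Therefore

$$
E^2-\varepsilon^2\le R(\hat X,X_*)\le(\varepsilon+\tfrac32\tau)^2+3\tau(E+\varepsilon)+4\tau^2 .
$$

This rearranges to $(E-\frac32\tau)^2\le2(\varepsilon+\frac32\tau)^2+4\tau^2$, so $E\le\sqrt2\,\varepsilon+6\tau$. Since $6\tau+C/\sqrt n\le\tau_n$, Proposition 1 gives the result. ∎

### A.5 Proof of Proposition 4

Put $x=\ln(16K^2/\delta)>2.7$ and $\tau^2=\sigma x$, where $\sigma=4C^2/m$. Fix a pair $(X,Y)$, and write

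$$
e^\lambda=e^{A_\lambda},\qquad D(\lambda)=\|d^\lambda\|_2^2,\qquad
G(\lambda)=\mathbb E\hat G_i(\lambda)=\langle e^\lambda,d^\lambda\rangle+\frac{1-2\lambda}4D(\lambda).
$$

**Step 1: two identities.** We have $\Delta Xf^\lambda=e^\lambda-\lambda d^\lambda$ and $\Delta Yf^\lambda=e^\lambda+(1-\lambda)d^\lambda$. Expanding the squares gives

$$
\begin{aligned}
\|e^\lambda\|_2^2&=\|\Delta Xf^\lambda\|_2^2+2\lambda\{G(\lambda)-D(\lambda)/4\},\\
\|e^\lambda\|_2^2&=\|\Delta Yf^\lambda\|_2^2+2(1-\lambda)\{-G(\lambda)-D(\lambda)/4\}.
\end{aligned}\tag{4}
$$

**Step 2: the good event.** Assign depth $0$ to the points $0$ and $1$. Assign depth $j\ge1$ to the $2^{j-1}$ odd multiples of $2^{-j}$ in $[0,1]$. By Lemma 1 and a union bound, every point $\lambda$ of every depth $j$ satisfies

$$
\max\{|\hat G_1(\lambda)-G(\lambda)|,\ |\hat D(\lambda)-D(\lambda)|\}\le D(\lambda)/8+5\sigma(x+j),\tag{5}
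$$

except on an event of probability at most

$$
4e^{-x}\Big(2+\sum_{j\ge1}2^{j-1}e^{-j}\Big)<14e^{-x}.
$$

If the algorithm enters its loop, the midpoint of the final round is determined by $\mathcal D_1$. Apply Lemma 1 conditionally on $\mathcal D_1$. At that midpoint,

$$
|\hat G_2(\lambda)-G(\lambda)|\le D(\lambda)/8+5\tau^2,\tag{6}
$$

except with probability $2e^{-x}$. From now on assume (5) and (6). The total failure probability is at most $16e^{-x}=\delta/K^2$.

**Step 3: a score bound independent of depth.** We claim that every score computed by the algorithm satisfies

$$
|g_\lambda-G(\lambda)|\le D(\lambda)/4+16\tau^2 .\tag{7}
$$

This is immediate at depth $0$ and in the final round. In a non-final round $j$, the stopping rule and (5) give

$$
2^j\sigma<\hat D(\lambda)\le\tfrac98D(\lambda)+5\sigma(x+j).
$$

Since $50j-2^j\le236$ for all integers $j\ge1$,

$$
5\sigma j-\frac{D(\lambda)}8\le\frac\sigma9(50j-2^j+5x)\le\frac\sigma9(236+5x)\le11\sigma x .
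$$

Substituting this into (5) proves (7). Combining (4) and (7), every visited point satisfies

$$
\begin{aligned}
\|e^\lambda\|_2^2&\le\|\Delta X\|_2^2+2\lambda g_\lambda+32\tau^2,\\
\|e^\lambda\|_2^2&\le\|\Delta Y\|_2^2-2(1-\lambda)g_\lambda+32\tau^2 .
\end{aligned}\tag{8}
$$

**Step 4: the residual of the output.** Let $\varepsilon=\min\{\|\Delta X\|_2,\|\Delta Y\|_2\}$, and let $\bar e$ be the residual of the returned mixture, as in Proposition 1. We show that

$$
\|\bar e\|_2\le\varepsilon+9\tau.\tag{9}
$$

If the algorithm returns before the loop, both score terms in (8) are nonpositive at the returned endpoint, and (9) follows.

Otherwise, let $j$ be the final round. Let $a,b$ be the endpoints after that round, and let $\lambda\in\{a,b\}$ be the point it examined. Put

$$
\eta=b-a=2^{-j}\le\tfrac12,\qquad E^2=p_a\|e^a\|_2^2+p_b\|e^b\|_2^2 .
$$

The algorithm maintains $g_a<0\le g_b$. Hence $(p_a,p_b)$ is a probability vector with $p_ag_a+p_bg_b=0$. It follows that

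$$
p_aag_a+p_bbg_b=-p_a(1-a)g_a-p_b(1-b)g_b=\eta\,p_bg_b=\eta\,p_\lambda|g_\lambda| .
$$

Averaging each line of (8) therefore yields

$$
E^2\le\varepsilon^2+2\eta\,p_\lambda|g_\lambda|+32\tau^2 .\tag{10}
$$

The stopping rule and (5) give $\frac78D(\lambda)\le2^j\sigma+5\sigma(x+j)$. Using $2^{-j}\le1/2$ and $j2^{-j}\le1/2$, we obtain

$$
\eta D(\lambda)\le\tfrac87\sigma(3.5+2.5x)\le4.5\,\tau^2,\qquad\eta\sqrt{D(\lambda)}\le1.5\,\tau .
$$

By (7) and the definition of $G$,

$$
|g_\lambda|\le\|e^\lambda\|_2\sqrt{D(\lambda)}+D(\lambda)/2+16\tau^2 .
$$

Hence $\eta|g_\lambda|\le1.5\,\tau\|e^\lambda\|_2+10.25\,\tau^2$. Since $p_\lambda\|e^\lambda\|_2\le E$, inequality (10) gives

$$
E^2\le\varepsilon^2+3\tau E+53\tau^2 .
$$

Thus $E\le1.5\,\tau+\sqrt{\varepsilon^2+55.25\,\tau^2}\le\varepsilon+9\tau$. Jensen's inequality gives $\|\bar e\|_2\le E$, which proves (9).

**Step 5: all pairs.** Since $m\ge n/3$,

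$$
9\tau+\frac C{\sqrt n}\le\big(18\sqrt3+x^{-1/2}\big)C\sqrt{x/n}\le\tau_n .
$$

By Proposition 1 and a union bound, with probability at least $1-\delta$ all $K^2$ ordered pairs satisfy

$$
|\Delta J(Q_{XY})|\le\varphi\big(\min\{\|\Delta X\|_2,\|\Delta Y\|_2\}+\tau_n\big).
$$

In particular this covers the pairs that Knockout chooses adaptively. Proposition 2, applied to a candidate attaining $\varepsilon_2$, gives the first inequality of the proposition. The second follows from subadditivity and $\varphi(y)\le CW_2y$. ∎

### A.6 Proof of Proposition 5

Put

$$
x=\ln\frac{2K^2(2n+1)^{2L}}\delta,\qquad \tau^2=\frac{4C^2x}n .
$$

Since $L=O(\ln^2n)$, we have $x=O(\ln^3n+\ln(K/\delta))$. Write $e^\lambda=e^{A_\lambda}$.

**Step 1: concentration.** For $a\in[-1,1]^L$, let $d_a^\lambda=\sum_la_ld_l^\lambda$. The summands have disjoint supports, so $|d_a^\lambda|\le C$. We claim that with probability at least $1-\delta$,

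$$
\langle e^\lambda,d_a^\lambda\rangle-\sum_la_l\hat F_l(\lambda)\le\tfrac18\|d_a^\lambda\|_2^2+6\tau^2\tag{11}
$$

for all pairs, all $\lambda\in\Lambda$ and all $a\in[-1,1]^L$.

When the coordinates of $a$ are multiples of $1/n$, Lemma 1 and a union bound give (11) with $5\tau^2$. For general $a$, round each coordinate toward zero. This does not increase $\|d_a^\lambda\|_2$, and it changes the left side by at most $4C^2/n\le\tau^2$.

**Step 2: decomposing the residual.** Fix a pair and a solution $z$ of (2). We now regard $e=e^\lambda$ and $d_l=d_l^\lambda$ as functions of $(\lambda,t,u)$. Norms and inner products are taken under $p_z\otimes\alpha\otimes\mu$.

To compare with $X$, set $y=0$ and $e_*=\Delta Xf^\lambda$. To compare with $Y$, set $y=1$ and $e_*=\Delta Yf^\lambda$. In either case let $v_l=(z_l-y)d_l$. Then

$$
e=e_*+\zeta+\sum_lv_l\qquad\text{with }|\zeta|\le C/n .
$$

Indeed, on level $l$ we have $\zeta=(\lambda_l-z_l)d_l$ and $|\lambda_l-z_l|\le1/n$. Outside all levels, $|\zeta|\le|Yf^\lambda-Xf^\lambda|\le C\rho^{-L}\le C/n$.

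Discard the indices with $\|v_l\|_2=0$. For the others, define

$$
\Pi_lh=\frac{\langle h,v_l\rangle}{\|v_l\|_2^2}v_l,\qquad c_l=-\frac{\langle e_*+\zeta,v_l\rangle}{\|v_l\|_2^2}.
$$

The $v_l$ have disjoint supports, so $\langle e,v_l\rangle=(1-c_l)\|v_l\|_2^2$.

Let $b_l$ be $1-c_l$ clipped to $[0,1]$. Then $1-b_l$ is $c_l$ clipped to $[0,1]$, so $1-b_l=\theta_lc_l$ for some $\theta_l\in[0,1]$. Consequently,

$$
e=\Phi(e_*+\zeta)+g,\qquad \Phi=I-\sum_l\theta_l\Pi_l,\qquad g=\sum_lb_lv_l .\tag{12}
$$

**Step 3: $g$ is small.** We have $|g|\le C$. Since $b_l^2\le b_l(1-c_l)$, we also have $\|g\|_2^2\le\langle e,g\rangle$.

Take $a_l=b_l(z_l-y)$, with $a_l=0$ for discarded indices. By (2), $\sum_la_lF_l(z)\le0$. Averaging (11) over $\lambda\sim p_z$ therefore gives $\langle e,g\rangle\le\|g\|_2^2/8+6\tau^2$. Hence $\|g\|_2\le3\tau$.

**Step 4: norms of $\Phi$.** The $\Pi_l$ are mutually orthogonal projections. Thus $\Phi$ is self-adjoint and $\|\Phi\|_{2\to2}\le1$.

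On its support, $|v_l|$ lies in an interval $[m_l,\rho m_l]$ with $m_l>0$. Hence $\|v_l\|_2^2\ge m_l\|v_l\|_1$, and

$$
\|\Pi_lh\|_\infty\le\frac{\rho m_l\|v_l\|_1}{\|v_l\|_2^2}\|h\|_\infty\le\rho\|h\|_\infty .
$$

Since the supports are disjoint, $\|\Phi\|_{\infty\to\infty}\le1+\rho$. By duality, $\|\Phi\|_{1\to1}\le1+\rho$. These bounds also hold for complex-valued functions, so the Riesz–Thorin theorem gives

$$
\|\Phi\|_{q\to q}\le(1+\rho)^{|1-2/q|}\qquad\text{for all }q\in[1,\infty].
$$

**Step 5: conclusion.** Insert (12) into the first claim of Proposition 1. Apply Hölder's inequality to $\Phi e_*$ and $\Phi\zeta$, and apply (3) to the average of $g$ over $\lambda$. This gives

$$
|\Delta J(Q_{XY})|\le(1+\rho)^{|1-2/q|}CW_{q'}\|e_*\|_q+\frac{3C^2}n+\varphi(3\tau)+\frac{C^2}{\sqrt n}.
$$

The bound holds for both choices of $e_*$, whose norms are at most $\|\Delta X\|_q$ and $\|\Delta Y\|_q$ respectively. The event (11) does not depend on $q$. For each $q$, apply Proposition 2 to a candidate attaining $\varepsilon_q$. ∎

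### A.7 Proof of Proposition 6

We use Le Cam's argument in the following form. Suppose that two families of instances share all information given to the estimator apart from the data, and have policy values $J_0+s$ and $J_0-s$ respectively. Let $\mathbb P_+$ and $\mathbb P_-$ be mixtures of their data laws. Then on some instance,

$$
\mathbb P\{|\hat J-J(\pi)|\ge s\}\ge\tfrac12\{1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\}.\tag{13}
$$

**Construction.** Take a set $\mathcal S$ of $3kn^2$ absorbing states, with uniform initial distribution. An instance is specified by a sign and a subset $V$ of size $(1-\beta)|\mathcal S|$. The distribution $\mu$ spreads mass $\beta$ uniformly on $V$ and mass $1-\beta$ uniformly on its complement. Rewards are Bernoulli with mean $\frac12\pm\frac14(\mathbf 1_V-\beta)$. Then

$$
J(\pi)=C\Big(\frac12\pm\frac{1-2\beta}4\Big),\qquad W_2^2=\frac{(1-\beta)^2}\beta+\frac{\beta^2}{1-\beta}\le\frac1\beta .
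$$

The three candidates are $f\mapsto c+\gamma f$ with $c\in\{\frac12,\ \frac12+\frac{1-2\beta}8,\ \frac12-\frac{1-2\beta}8\}$. They belong to $\Omega$. The first has $L^2$ error $\sqrt{\beta(1-\beta)}/4$, so $W_2\varepsilon_2\le1/4$. Of the other two, the one with the correct sign has $L^\infty$ error $1/8$.

**Indistinguishability.** Draw $V$ uniformly at random. For either sign, the rewards are independent fair coins. The rewards and the indicators $\mathbf 1_V(u_i)$ are jointly independent of $V$.

Condition on these rewards and indicators. The law of $(u_1,\dots,u_n)$ is invariant under permutations of $\mathcal S$. A repeated state has probability at most $n^2/(2\beta|\mathcal S|)=1/6$. Also $u_i'=u_i$.

Each mixture is therefore within total variation $1/6$ of one common law, under which the states form a uniformly random tuple of distinct elements and the rewards are independent fair coins. So $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/3$, and (13) gives the claim. ∎

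### A.8 Proof of Proposition 7

The states are a finite set $\Gamma$ of gates and two absorbing states $\top$ and $\bot$. The reward is $1$ at $\top$ and $0$ elsewhere. The initial distribution is uniform on $\Gamma$. Gate $g$ moves to $\top$ with probability $\psi(g)$, and to $\bot$ otherwise. Thus $J(\pi)$ is $\gamma C$ times the uniform average of $\psi$.

Let $\mu(\Gamma)=\eta:=3/(C^2W^2)\le1/3$, and split the remaining mass equally between $\top$ and $\bot$. Let $\chi$ be the uniform average of the reciprocal of the density of $\mu(\cdot\mid\Gamma)$ relative to the uniform law. If $\chi\le5/4$, then

$$
W_2^2\le\frac{\chi}{C^2\eta}+\frac2{1-\eta}\le\frac5{12}W^2+3\le W^2 .
$$

In each part, $\mathcal X$ consists of the Bellman operators of all the instances constructed. Hence $B\in\mathcal X$.

**(a)** Use one gate, so that $\chi=1$. Take $\psi=\frac12\pm\xi$, where

$$
\xi=\frac14\min\Big\{1,\sqrt{\frac{\ln(1/(4\delta))}{n\eta}}\Big\}.
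$$

The Kullback–Leibler divergence between the two data laws is

$$
2n\eta\,\xi\ln\frac{1+2\xi}{1-2\xi}\le16n\eta\,\xi^2\le\ln\frac1{4\delta}.
$$

The Bretagnolle–Huber inequality, $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, gives $1-\mathrm{TV}\ge2\delta$. Now apply (13) with $s=\gamma C\xi\ge C\xi/2$.

**(b)** Let $k=K/2$, $\Gamma=\{1,2,3,4\}^k$ and $V_i=\{g:g_i\ne4\}$. In instance $(i,\pm)$, the density of $\mu(\cdot\mid\Gamma)$ is $2/3$ on $V_i$ and $2$ elsewhere, so $\chi=5/4$. Set $\psi=\mathbf 1_{V_i}$ for the sign $+$, and $\psi=1-\mathbf 1_{V_i}$ for the sign $-$. Then $J(\pi)=\gamma C(\frac12\pm\frac14)$.

Let $\mathbb P_0$ be the law of one transition when $\mu(\cdot\mid\Gamma)$ is uniform and $\psi\equiv1/2$. Fix a sign, and let $\ell_i$ be the likelihood ratio of one transition from instance $i$ with respect to $\mathbb P_0$.

Off the gates, $\ell_i=1$. On the gates, conditionally on the next state, $\ell_i$ depends only on $g_i$ and has mean one. The coordinates $g_i$ are independent under $\mathbb P_0$. Hence

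$$
\mathbb E_0\ell_i\ell_j=1\quad(i\ne j),\qquad
\mathbb E_0\ell_i^2=1-\eta+\eta\Big(\frac38\cdot\frac{16}9+\frac18\cdot16\Big)=1+\frac{5\eta}3 .
$$

For the uniform mixture $\mathbb P_\pm$ over $i$, the assumed bound on $n$ gives

$$
\chi^2(\mathbb P_\pm\,\|\,\mathbb P_0^{\otimes n})=\frac{(1+5\eta/3)^n-1}k\le\frac{e^{5n/(C^2W^2)}-1}k\le\frac19 .
$$

Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, each mixture is within $1/6$ of $\mathbb P_0^{\otimes n}$. Apply (13) with $s=\gamma C/4\ge C/8$. ∎
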